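# Smoothness and Global Optimality in GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability theory of generative adversarial networks (GANs) explains when the generator stops moving, but not where it stops. We answer the second question for the Wasserstein-type objective with two standard regularizers: a smoothness constraint on the discriminator, and a zero-centered gradient penalty on generated samples. For every training set in every dimension, twelve generated samples per training point suffice to remove all spurious local minima. Each rest point either reproduces the training distribution exactly or has negative curvature of dimension-free size. With polynomial overparameterization, noisy gradient descent on the parameters of a nonlinear generator approaches the training distribution in polynomially many steps, from any initialization and with inexact discriminators. The logistic loss and output penalties, by contrast, have spurious local minima under the same regularization.

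## 1 Introduction: from stationarity to the data

Chu, Minami and Fukumizu (2020) explained several GAN stabilization techniques through smoothness. They gave conditions on the discriminator and the generator under which gradient descent approaches stationarity. Their condition (D2) asks that the discriminator have a Lipschitz gradient, which spectral normalization and smooth activations enforce. They interpreted the gradient penalty as one term of an infinite series that enforces a further condition, (D3).

A stationary generator can still be a bad one: it may drop modes or give them the wrong weights. One might even expect smoothness to make this worse, since a smooth discriminator gives nearby samples nearly the same gradient. We show that (D2) and the ordinary gradient penalty, with no further terms, rule out such traps.

Let $y_1,\dots,y_M\in\mathbb R^d$ be a training set with empirical distribution $\mu_0$. Let $X=(x_1,\dots,x_N)$ be generated samples with empirical distribution $\mu_X$. Write $\mathcal S_\beta$ for the functions $\mathbb R^d\to\mathbb R$ with $\beta$-Lipschitz gradient. We study
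$$
\mathcal J(X,\varphi)=\frac1N\sum_i\varphi(x_i)-\frac1M\sum_j\varphi(y_j)-\frac{\lambda}{2N}\sum_i|\nabla\varphi(x_i)|^2,
\qquad J(X)=\max_{\varphi\in\mathcal S_\beta}\mathcal J(X,\varphi).
\tag{1}
$$
The last sum is the $R_2$ penalty of Mescheder et al. (2018). As in practice, the generator follows the gradient of the first sum and does not differentiate the penalty. We ask two questions:

- **Q1.** Where can this GAN come to rest?
- **Q2.** Does training reach the data in a reasonable number of steps?

We make three contributions.

1. If $N=kM$ with $k\ge12$, every rest point with $\mu_X\ne\mu_0$ is a strict saddle. If also $\beta\lambda<1$, every local minimum is global (Theorem 1). Nothing is assumed about the data.
2. For overparameterized generators with nondegenerate Jacobian, noisy gradient descent in parameter space approaches $\mu_0$ in Wasserstein distance in polynomially many steps (Theorem 2).
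3. Theorem 1 fails for the logistic loss, and it fails if the discriminator's output is also penalized (Proposition 1).

### 1.1 Related work

**Loss landscapes.** Mescheder et al. (2018) and Huang et al. (2024) prove local convergence under zero-centered penalties. The closest global result is that of Sun et al. (2020), who find bad basins for separable losses and none for relativistic losses. Their discriminators are unconstrained, so their losses depend only on which samples coincide. They leave constrained Wasserstein objectives for future work. Logarajah et al. (2026) exclude spurious minima for an overparameterized Gaussian maximum mean discrepancy (MMD), in dimension one and with trainable sample weights. Theorem 1 holds in all dimensions, with fixed weights and a constant overparameterization factor.

**Global dynamics.** Moving particles along a gradient-penalized discriminator is the Sobolev descent of Mroueh et al. (2019). Tian et al. (2026) obtain rates for it in MMD under a source condition on the trajectory. Chizat et al. (2026) study kernel flows on the torus under regularity assumptions. Huang and Malik (2024) prove convergence of the squared Wasserstein flow, which uses exact transport potentials. General bounds for mean-field Langevin dynamics (Chizat, 2022) deteriorate exponentially as the noise vanishes. Theorem 2 concerns finitely many samples and nonlinear generators, and it assumes nothing about the trajectory.

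**Techniques.** We rely on the duality theorem of Bołbotowski and Bouchitté (2024) and the dependent rounding of Gandhi et al. (2006). We use a Moreau envelope as a Lyapunov function, following Davis and Drusvyatskiy (2019), and measure stationarity by Fisher information, following Balasubramanian et al. (2022). That negative curvature forces dissipation goes back to Witten (1982); see Zhang et al. (2017) for Langevin escape from saddles. Proposition 6 is a form of this principle that needs no continuity of the Hessian.

### 1.2 Notation

Throughout, $N=kM$ for an integer $k$, and training points may be repeated. We write $|\cdot|$ for the Euclidean norm and $W_2$ for the Wasserstein-2 distance. The space $\mathcal H=(\mathbb R^d)^N$ has inner product $\langle X,X'\rangle=\frac1N\sum_ix_i\cdot x_i'$ and norm $\|\cdot\|$. Gradients, adjoints and standard Gaussians on $\mathcal H$ refer to this inner product. We write $\nabla\varphi(X)=(\nabla\varphi(x_i))_i\in\mathcal H$.

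A **plan** is a nonnegative $N\times M$ matrix $P$ with row sums $1$ and column sums $k$. The expectation $\mathbb E_P$ draws the pair $(i,j)$ with probability $P_{ij}/N$. The letter $C$ denotes absolute constants.

## 2 Landscape of regularized GANs

Fix latent codes $\omega_1,\dots,\omega_N$. A generator $f_\theta$, with $\theta\in\mathbb R^p$, produces the configuration $X(\theta)=(f_\theta(\omega_i))_i$. Let $\mathcal A_\theta:\mathbb R^p\to\mathcal H$ be its Jacobian. Against a discriminator $\varphi$, the generator moves in the direction $-\mathcal A_\theta^*\nabla\varphi(X(\theta))$.

The maximum in (1) is attained, and all optimal discriminators have the same gradient at the samples (Appendix A).

**Definition 1 (Rest point).** A configuration $X$ is a **rest point** if $\nabla\Phi(X)=0$ for an optimal discriminator $\Phi$.

**Theorem 1 (No spurious local minima).** *Let $\beta,\lambda>0$ and $k\ge12$. The following hold for every $d$ and every training set.*

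*(a) If $X$ is a rest point with $\mu_X\neq\mu_0$, there is a polynomial curve $(X^t)_{0\le t\le1}$, starting at $X$ with nonzero velocity, such that*
$$J(X^t)\le J(X)-\frac{\beta}{50}\|X^t-X\|^2 .$$

*(b) If $\beta\lambda<1$, every local minimum of $J$ satisfies $\mu_X=\mu_0$.*

*(c) Suppose $\theta\mapsto X(\theta)$ is $C^1$ and $\mathcal A_\theta$ is surjective at $\theta$. If the update against an optimal discriminator vanishes at $\theta$, then $X(\theta)$ is a rest point. If $\beta\lambda<1$ and $\theta$ is a local minimum of $J(X(\cdot))$, then $\mu_{X(\theta)}=\mu_0$.*

Since $J\ge0$, with equality when $\mu_X=\mu_0$, these minima are global. Part (c) applies to a smooth network of any depth, provided its last layer is linear and receives linearly independent features at the $N$ codes.

The linearity of the first two sums in (1) matters. Suppose they are replaced by $\int h_1(\varphi)\,d\mu_X+\int h_2(\varphi)\,d\mu_0$.

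**Proposition 1.** *Let $M=2$, and place $n_j\ge1$ samples at $y_j$, where $n_1+n_2=N$. Suppose $t_j$ maximizes $\frac{n_j}Nh_1(t)+\frac12h_2(t)$. If $\beta|y_1-y_2|^2>4|t_1-t_2|$, this configuration is a rest point and a local minimum of the modified loss.*

Table 1 lists two examples. In both, the choice $n_1=k+1$, $n_2=k-1$ gives $t_1-t_2\to0$ as $k\to\infty$. So for any distinct $y_1,y_2$ and any $\beta,\lambda$, spurious minima exist for all large $k$. An output penalty is the leading term of the series of Chu et al. Placed on the generated samples, it damages the landscape.

**Table 1.** Objectives with smooth discriminators and the $R_2$ penalty, for $\beta\lambda<1$ and large $k$.

| Objective | $h_1(t)$ | $h_2(t)$ | $t_j$ | Spurious minima |
|---|---|---|---|---|
| Linear, as in (1) | $t$ | $-t$ | n/a | no |
| Logistic | $-\log(1+e^{-t})$ | $-\log(1+e^t)$ | $\log(n_j/k)$ | yes |
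| Output penalty | $t-\gamma t^2/2$ | $-t$ | $(1-k/n_j)/\gamma$ | yes |

## 3 Reaching the data with noisy gradient descent

By rescaling space and the discriminator, we may assume that $\beta=1$ and that the training set has diameter at most $1$. We impose three conditions on the generator, for all $\theta,\theta'\in\mathbb R^p$ and $v\in\mathcal H$:

- **(G1)** $\|\mathcal A_\theta\|_{\rm op}\le A$;
- **(G2)** $\|\mathcal A_\theta-\mathcal A_{\theta'}\|_{\rm op}\le B|\theta-\theta'|$;
- **(G3)** $|\mathcal A_\theta^*v|\ge a\|v\|$, where $a>0$.

The first two are mean-square versions of the generator conditions of Chu et al. The third bounds the neural tangent kernel from below. Put $\kappa=A/a$.

The particle generator of Chu et al. has $\kappa=1$ and $B=0$. The conditions also hold for a network with bounded first and second parameter derivatives, once a trainable linear map of fixed, linearly independent features is added to its output.

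We treat the **standard penalty** in (1) together with a variant. Put $L=1+1/\lambda$ and define
$$
\varphi^\lambda(x)=\min_z\Big\{\varphi(z)+\frac L2|z-x|^2\Big\},\qquad
F_\varphi(X)=\frac1N\sum_i\varphi^\lambda(x_i)-\frac1M\sum_j\varphi(y_j).
$$
Bounding $\varphi\in\mathcal S_1$ by its upper and lower tangent paraboloids gives
$$
\varphi-\frac\lambda2|\nabla\varphi|^2\ \le\ \varphi^\lambda\ \le\ \varphi-\frac{\lambda}{2(1+2\lambda)}|\nabla\varphi|^2 .
\tag{2}
$$
Thus $F_\varphi$ contains the same penalty up to a factor $1+2\lambda$. We call this the **proximal penalty**.

Given an arbitrary $\bar\theta$, training runs as follows:
$$
\theta_0=\bar\theta+\sqrt T\,\xi_0,\qquad
\theta_{l+1}=\theta_l-\eta\,\mathcal A_{\theta_l}^*b_l+\sqrt{2\eta T}\,\xi_{l+1}.
\tag{3}
$$
Here the $\xi_l$ are independent standard Gaussians. We take $b_l=\nabla\varphi_l(X(\theta_l))$ for the standard penalty and $b_l=\nabla\varphi_l^\lambda(X(\theta_l))$ for the proximal one. The discriminator $\varphi_l\in\mathcal S_1$ may come from any randomized procedure that does not see future noise. Let $\delta_l$ be its suboptimality at $X(\theta_l)$, for $\mathcal J$ or $F_\varphi$ respectively.

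**Theorem 2 (Global convergence).** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$, assume (G1)–(G3), and use either*

*(i) the standard penalty, with $k\ge C\kappa^4d/\varepsilon$ and $0<\lambda\le\varepsilon/(C\kappa^4d)$; or*

*(ii) the proximal penalty, with $k\ge Cd/\varepsilon$ and $0<\lambda\le1$.*

*Then there are $T,\eta,\delta>0$ and $K\in\mathbb N$ such that, whenever $\frac1K\sum_{l<K}\mathbb E\delta_l\le\delta$,*
$$
\frac1K\sum_{l<K}\mathbb E\min\{1,\,W_2^2(\mu_{X(\theta_l)},\mu_0)\}\le\varepsilon .
$$
*The numbers $1/T$, $1/\eta$, $1/\delta$ and $K$ are bounded by a fixed polynomial in $N$, $d$, $p$, $A$, $1/a$, $B$, $1/\lambda$, $1/\varepsilon$ and $W_2(\mu_{X(\bar\theta)},\mu_0)$.*

The bounds do not depend on the separation of the training points or on their arrangement into modes. Sections 4–6 present the ingredients, with $\beta=1$. Proofs are in the appendices.

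## 4 Describing discriminators with three-point plans

Without the penalty, the loss is
$$\zeta(X)=\sup_{\varphi\in\mathcal S_1}\int\varphi\,d(\mu_X-\mu_0)\ \ge\ J(X).$$
This is the metric $\mathrm{IPM}_{\mathcal S}$ of Chu et al., also known as Zolotarev's distance of order two. It is finite exactly when $\mu_X$ and $\mu_0$ have the same mean.

Let $c(x,y,z)=\frac12|z-x|^2+\frac12|z-y|^2$. Bounding $\varphi(z)$ below from $x$ and above from $y$ gives, for $\varphi\in\mathcal S_1$,
$$
\varphi(x)+\nabla\varphi(x)\cdot(z-x)-\varphi(y)-\nabla\varphi(y)\cdot(z-y)\le c(x,y,z).
\tag{4}
$$
Averaging (4) shows that, for any plan $P$ and any points $z_{ij}$,
$$
\mathbb E_P[z_{ij}\mid i]=x_i\ \text{ and }\ \mathbb E_P[z_{ij}\mid j]=y_j
\quad\Longrightarrow\quad \zeta(X)\le\mathbb E_P\,c(x_i,y_j,z_{ij}).
\tag{5}
$$
This bound is attained.

**Proposition 2** (Bołbotowski and Bouchitté, 2024, Theorem 1.1 and Corollary 1.2). *Suppose $\zeta(X)<\infty$. Then the supremum is attained. For any maximizer $\Phi$, put*
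$$z_{ij}=\tfrac12\big(x_i+y_j+\nabla\Phi(x_i)-\nabla\Phi(y_j)\big).\tag{6}$$
*There is a plan $P$ for which both conditions in (5) hold, and for which (4) is an equality for $\Phi$ at $(x_i,y_j,z_{ij})$ whenever $P_{ij}>0$. In particular, $\zeta(X)=\mathbb E_P\,c(x_i,y_j,z_{ij})$.*

Their theorem is stated for measures. The indexed form follows by dividing mass equally among coincident points.

## 5 Leaving rest points with dependent rounding

Proposition 2 expresses each sample $x_i$ as an average of points $z_{ij}$. At a spurious rest point, some sample is a nontrivial average. Splitting its mass among these points would lower the loss, but a sample cannot be split.

We instead move each sample towards a single one of its points. This disturbs the condition $\mathbb E_P[z_{ij}\mid j]=y_j$, and repairing the condition has a cost. The following rounding makes that cost only $O(1/k)$ times the gain.

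**Proposition 3** (Gandhi et al., 2006). *For every plan $P$ there is a random plan $Q$ with entries in $\{0,1\}$ such that $\mathbb EQ=P$ and $\operatorname{Cov}(Q_{ij},Q_{i'j})\le0$ for all $j$ and all $i\neq i'$.*

This is their bipartite rounding theorem in the case of integer degrees.

## 6 Counting unstable directions with an inf-convolution

We now assume the normalization of Section 3, and $\lambda\le1$. Our Lyapunov function is
$$
F(X):=\sup_{\varphi\in\mathcal S_1}F_\varphi(X)=\min_{\hat X\in\mathcal H}\Big\{\zeta(\hat X)+\frac L2\|X-\hat X\|^2\Big\}.
\tag{7}
$$
The equality follows from the minimax theorem (Aubin and Ekeland, 1984, Chapter 6). Indeed, the underlying function is affine in $\varphi$, convex and continuous in $\hat X$, and has compact sublevel sets when $\varphi=0$.

Put $\ell=L/(L-1)=1+\lambda\le L$. Since $\zeta+\frac12\|\cdot\|^2$ is convex and lower semicontinuous, the standard properties of Moreau envelopes apply (Rockafellar and Wets, 1998). The function $F$ is $C^1$, its gradient is $L(X-\hat X)$ for the minimizer $\hat X$, and
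$$
-\frac\ell2\|h\|^2\le F(X+h)-F(X)-\langle\nabla F(X),h\rangle\le\frac L2\|h\|^2 .
\tag{8}
$$
The same holds for each $F_\varphi$. In particular, $\nabla F$ is $L$-Lipschitz. Since $F\ge0$, we also have
$$\|\nabla F\|^2\le2LF,\qquad F(X+h)\le2F(X)+L\|h\|^2.\tag{9}$$

Both training rules approximately follow $\nabla F$.

**Proposition 4.** *Let $b$ be the training direction at $X$ given by a $\delta$-optimal discriminator. Then*
$$\|b-\nabla F(X)\|^2\le\chi\|\nabla F(X)\|^2+C\delta/\lambda,$$
*where $\chi=C\lambda$ for the standard penalty and $\chi=0$ for the proximal penalty.*

The next result shows that, wherever the loss is large and its gradient is small, the lower bound in (8) is attained in many directions.

**Proposition 5.** *Let $X\in\mathcal H$ and $g=\nabla F(X)$. Put $\Lambda=Nd+Md/\lambda$.*

*(a) We have $\frac14W_2^2(\mu_X,\mu_0)\le F(X)\le\frac L2W_2^2(\mu_X,\mu_0)$.*

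*(b) There is an operator $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le\Lambda$ such that $F(X+h)\le F(X)+\langle g,h\rangle+\frac12\langle h,\Gamma h\rangle$ for all $h$.*

*(c) Let $0<s\le1$ and $r=s/(2d\sqrt N)$. There is a subspace $V\subset\mathcal H$ with*
$$\dim V\ge N\big(F(X)-\|g\|^2-s-3d/k\big)$$
*such that $F(X+h)\le F(X)-\frac\ell2\|h\|^2$ for all $h\in V$ with $\|h\|\le r$.*

### 6.1 From unstable directions to dissipation

Put $U(\theta)=F(X(\theta))$ and $g(\theta)=\nabla F(X(\theta))$. Because of saddles, $|\nabla U|^2$ cannot control $U$ pointwise. A substitute holds for distributions over parameters. For a probability density $\nu$ on $\mathbb R^p$, define
$$I(\nu)=\int|\nabla U+T\nabla\log\nu|^2\,d\nu .$$

**Proposition 6.** *Assume (G1)–(G3). Let $s,r$ be as in Proposition 5, and put $m=Nd$. Every density $\nu$ with finite second moment and finite Fisher information satisfies*
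$$
\mathbb E_\nu U\le\frac{I(\nu)}{a^2NT}+2\,\mathbb E_\nu\|g\|^2+s+\frac{3d}k+R_T,
$$
*where*
$$R_T=5L^2mT+\frac{9Lm^{3/2}\sqrt T}{rN}+\frac{4p^2B^2T}{a^4N}.$$

The quantity $I(\nu)$ is the rate at which Langevin dynamics dissipates free energy. It must be small on average over a long run, and this leads to Theorem 2.

## 7 Future work

**Other penalties and discriminators.** Our proofs use the fact that the penalty sits on generated samples, and they do not cover the $R_1$ penalty on real samples. They also use the whole class $\mathcal S_\beta$. A neural discriminator falls under Theorem 2 only when it is nearly optimal within this class.

**Smaller generators.** We do not know whether Theorem 1 holds for $1\le k\le11$, and we have not optimized the polynomial in Theorem 2. It would be useful to remove $\kappa$ from the hypotheses of case (i), and to treat latent codes that are resampled during training.

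## A Proofs for Section 2

The loss with parameters $(\beta,\lambda)$ is $\beta$ times the loss with parameters $(1,\beta\lambda)$. So we take $\beta=1$ when proving Theorem 1.

Normalize $\varphi(x_1)=0$. Uniformly over $\mathcal S_1$, the linear part of $\mathcal J$ grows at most linearly in $|\nabla\varphi(x_1)|$, while the penalty grows quadratically. Hence $\nabla\varphi(x_1)$ is bounded along a maximizing sequence, and the Arzelà–Ascoli theorem gives a maximizer $\Phi$.

For $\varphi\in\mathcal S_1$, the function $t\mapsto\mathcal J(X,\Phi+t(\varphi-\Phi))$ is quadratic, with nonpositive derivative at $0$. Therefore
$$
\mathcal J(X,\varphi)\le J(X)-\frac\lambda2\|\nabla\varphi(X)-\nabla\Phi(X)\|^2 .
\tag{10}
$$
In particular, $\nabla\Phi(X)$ does not depend on the choice of maximizer.

**Proof of Theorem 1(a).** At a rest point, the penalty cancels from the two sides of (10). So $\zeta(X)=J(X)$, and $\Phi$ attains $\zeta(X)$. Take $P$ and $z$ from Proposition 2, and put $D_{ij}=z_{ij}-x_i$. By (6),
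$$z_{ij}+D_{ij}=y_j-\nabla\Phi(y_j),\tag{11}$$
which does not depend on $i$.

Suppose $D$ vanishes on the support of $P$. On that support, $z_{ij}$ then depends only on $j$, so it equals its conditional mean $y_j$. Thus $x_i=y_j$ whenever $P_{ij}>0$, and $\mu_X=\mu_0$. Since this is excluded, $\mathbb E_P|D_{ij}|^2>0$.

*Rounding.* Draw $Q$ from Proposition 3 and define
$$
u_i=\sum_j(Q-P)_{ij}z_{ij}=\sum_jQ_{ij}D_{ij},\qquad
e_j=\frac1k\sum_i(Q-P)_{ij}z_{ij}=-\frac1k\sum_i(Q-P)_{ij}D_{ij}.
$$
The last equality uses (11) and the fact that the columns of $Q-P$ sum to zero. Each row of $Q$ contains a single $1$, so $\mathbb E\|u\|^2=\mathbb E_P|D_{ij}|^2$.

Fix $j$, and let $\gamma_{ii'}=\operatorname{Cov}(Q_{ij},Q_{i'j})$. The off-diagonal entries of $\gamma$ are nonpositive. Its rows sum to zero, because $\sum_iQ_{ij}=k$. Hence
$$
k^2\,\mathbb E|e_j|^2
\le\sum_i\gamma_{ii}|D_{ij}|^2+\sum_{i\ne i'}|\gamma_{ii'}|\frac{|D_{ij}|^2+|D_{i'j}|^2}2
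=2\sum_i\gamma_{ii}|D_{ij}|^2\le2\sum_iP_{ij}|D_{ij}|^2 .
$$
Writing $\|e\|^2=\frac1M\sum_j|e_j|^2$, we obtain $\mathbb E\|e\|^2\le\frac2k\mathbb E\|u\|^2$. Since $k\ge12$ and $\mathbb E\|u\|^2>0$, some outcome $Q$ of positive probability has
$$u\ne0,\qquad\|u\|\ge\sqrt6\,\|e\|.$$
Fix this outcome. Its support lies within that of $P$, because $\mathbb EQ=P$.

*The curve.* For $0\le t\le1$, set
$$
P^t=P+t(Q-P),\qquad z^t_{ij}=z_{ij}-te_j,\qquad
x_i^t=\mathbb E_{P^t}[z^t_{ij}\mid i]=x_i+tu_i-t\,\mathbb E_{P^t}[e_j\mid i].
$$
The definition of $e$ gives $\mathbb E_{P^t}[z^t_{ij}\mid j]=y_j$. By Jensen's inequality,
$$
\|X^t-X\|\ge t(\|u\|-\|e\|)\ge(\sqrt6-1)\,t\|e\| .
\tag{12}
$$
Since $\|u\|>\|e\|$, the initial velocity is nonzero.

*The loss.* Let $P_{ij}>0$, and consider the slack in (4) for $\Phi$ at $(x_i,y_j,z)$. It is a nonnegative quadratic in $z$, with leading term $|z|^2$, that vanishes at $z_{ij}$. It therefore equals $|z-z_{ij}|^2$. Since $\nabla\Phi(x_i)=0$,
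$$
c(x_i,y_j,z^t_{ij})=\Phi(x_i)-\Phi(y_j)-\nabla\Phi(y_j)\cdot(z^t_{ij}-y_j)+t^2|e_j|^2 .
$$
Under $P^t$, the right side has mean $J(X)+t^2\|e\|^2$. Now apply (5) at $X^t$, and use that $x_i^t$ is the conditional mean of $z^t_{ij}$:
$$
J(X^t)\le\zeta(X^t)\le\mathbb E_{P^t}c(x_i^t,y_j,z^t_{ij})
=J(X)+t^2\|e\|^2-\tfrac12\|X^t-X\|^2 .
$$
The claim follows from (12), because $(\sqrt6-1)^{-2}<0.48$. ∎

**Proof of Theorem 1(b) and (c).** Let $v=\nabla\Phi(X)$. For $\varphi\in\mathcal S_1$, put $q=\nabla\varphi(X)$. For $t\ge0$, smoothness and (10) give
$$
\begin{aligned}
\mathcal J(X-tv,\varphi)&\le\mathcal J(X,\varphi)-t\langle q,v\rangle+\lambda t\|q\|\|v\|+\tfrac12t^2\|v\|^2\\
&\le J(X)-(1-\lambda)t\|v\|^2+(1+\lambda)t\|v\|\|q-v\|-\tfrac\lambda2\|q-v\|^2+\tfrac12t^2\|v\|^2 .
\end{aligned}
$$
Maximizing over $\|q-v\|$ yields $J(X-tv)\le J(X)-(1-\lambda)t\|v\|^2+O(t^2)$. When $\lambda<1$, a local minimum must therefore have $v=0$. Part (a) then gives $\mu_X=\mu_0$, which proves (b).

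For (c), surjectivity makes $\mathcal A_\theta^*$ injective, which gives the first claim. By the submersion theorem, $X(\cdot)$ maps every neighborhood of $\theta$ onto a neighborhood of $X(\theta)$. So the second claim follows from (b). ∎

**Proof of Proposition 1.** A function of one variable with second derivative bounded by $\beta$ can change by $\beta w^2/4$ over an interval of length $w$, with zero slope at both ends. Using the coordinate along $y_2-y_1$, we obtain $\Phi\in\mathcal S_\beta$ that equals $t_j$ in a neighborhood of $y_j$.

This $\Phi$ maximizes the unpenalized objective at each of the two points and pays no penalty. It is therefore optimal, and the configuration is a rest point. Small moves of the samples leave the objective at $\Phi$ unchanged, so they cannot decrease its supremum. ∎

## B Proofs for Section 6

**Proof of Proposition 4.** Put $g=\nabla F(X)$, and suppose $F_\varphi(X)\ge F(X)-\delta$. From $F_\varphi\le F$ and (8), for every $h$,
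$$\langle\nabla F_\varphi(X)-g,h\rangle\le\delta+L\|h\|^2 .$$
Optimizing over $h$ gives
$$\|\nabla F_\varphi(X)-g\|^2\le4L\delta\le8\delta/\lambda,\tag{13}$$
which is the claim for the proximal penalty.

If $z$ attains the minimum defining $\varphi^\lambda(x)$, then $\nabla\varphi^\lambda(x)=\nabla\varphi(z)=L(x-z)$. Hence
$$\|\nabla\varphi(X)-\nabla F_\varphi(X)\|\le\lambda\|\nabla F_\varphi(X)\|.\tag{14}$$
Also, (2) implies
$$0\le F_\varphi(X)-\mathcal J(X,\varphi)\le\lambda^2\|\nabla\varphi(X)\|^2 .$$
Along a maximizing sequence for $F(X)$, (13) and (14) give $\limsup\|\nabla\varphi(X)\|\le2\|g\|$. Thus $J(X)\ge F(X)-4\lambda^2\|g\|^2$.

A $\delta$-optimal discriminator for $\mathcal J$ is consequently $(\delta+4\lambda^2\|g\|^2)$-optimal for $F_\varphi$. Applying (13) and (14) to it proves the claim for the standard penalty. ∎

**Proof of Proposition 5.** For a plan $P$ and points with $\mathbb E_P[z_{ij}\mid j]=y_j$, write $\hat x_i=\mathbb E_P[z_{ij}\mid i]$. By (5) and (7),
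$$
F(X)\le\mathbb E_Pc(\hat x_i,y_j,z_{ij})+\frac L2\|X-\hat X\|^2
=\mathbb E_Pc(x_i,y_j,z_{ij})+\frac1{2\lambda}\|X-\hat X\|^2 .
\tag{15}
$$
Equality holds when $(P,z)$ comes from Proposition 2 applied at the minimizer $\hat X$ of (7). Fix this choice, so that $g=L(X-\hat X)$.

*(a)* We have $W_2^2\le\mathbb E_P|x_i-y_j|^2\le4\,\mathbb E_Pc(x_i,y_j,z_{ij})\le4F(X)$. For the upper bound, use in (7) an optimal assignment of the samples to $k$ copies of the training set.

*(b)* Put $\bar h_j=\mathbb E_P[h_i\mid j]$. Apply (15) at $X+h$, with the same plan and the points $z_{ij}+h_i-\bar h_j$. The resulting bound is a quadratic polynomial in $h$ that touches $F(X+h)$ at $h=0$, so its linear part is $\langle g,h\rangle$. Its quadratic part is
$$
\tfrac12\mathbb E_P|\bar h_j|^2+\tfrac12\mathbb E_P|h_i-\bar h_j|^2+\tfrac1{2\lambda}\mathbb E_P\big|\mathbb E_P[\bar h_j\mid i]\big|^2
\le\tfrac12\|h\|^2+\tfrac1{2\lambda}\mathbb E_P|\bar h_j|^2 .
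$$
The form $\mathbb E_P|\bar h_j|^2$ is at most $\|h\|^2$ and has rank at most $Md$. This gives the trace bound.

*(c)* Put $D_{ij}=z_{ij}-\hat x_i$. Formula (6) gives $|z_{ij}-z_{ij'}|\le|y_j-y_{j'}|\le1$, so $|D_{ij}|\le1$.

The variation $z_{ij}+t(z_{ij}-y_j)$ is admissible in (15) for every real $t$. The derivative of the bound at $t=0$ must vanish, which gives
$$\mathbb E_P|z_{ij}-y_j|^2=\mathbb E_P\,(g_i-D_{ij})\cdot(z_{ij}-y_j).$$
By Cauchy–Schwarz and $\mathbb E_P[D_{ij}\mid i]=0$, the left side is at most $\|g\|^2+\mathbb E_P|D_{ij}|^2$. Equality in (15) now yields
$$F(X)\le\mathbb E_P|D_{ij}|^2+\|g\|^2 .$$
Let $\Sigma=\{i:\mathbb E_P[|D_{ij}|^2\mid i]\ge s\}$. Since $|D_{ij}|\le1$, we have $|\Sigma|\ge N(F(X)-\|g\|^2-s)$.

For $i\in\Sigma$, choose a unit eigenvector $u_i$ of $\mathbb E_P[D_{ij}D_{ij}^\top\mid i]$ with eigenvalue $\sigma_i\ge s/d$. Given $t\in\mathbb R^\Sigma$, define
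$$P'_{ij}=P_{ij}(1+t_i\,D_{ij}\cdot u_i),\qquad v_i=t_i\sigma_iu_i .$$
For $i\notin\Sigma$, leave the row unchanged and put $v_i=0$. The rows of $P'$ sum to $1$, and $\sum_jP'_{ij}z_{ij}=\hat x_i+v_i$. Impose the homogeneous linear conditions
$$
\sum_i(P'-P)_{ij}=0\quad\text{and}\quad\sum_i(P'-P)_{ij}z_{ij}=0\quad\text{for all }j,\qquad\langle g,v\rangle=0 .
$$
There are $M(d+1)+1\le3Md$ of them. The admissible vectors $v$ therefore form a subspace $V$ with the required dimension.

Let $h\in V$ satisfy $\|h\|\le r$, and take $v=\ell h$. Then $|v_i|\le s/d$, so $|t_i|\le1$ and $P'$ is a plan. Apply (15) at $X+h$ with $(P',z)$. Using $1-1/\ell=1/L$, we get
$$
F(X+h)\le\mathbb E_{P'}c(\hat x_i,y_j,z_{ij})-\tfrac12\|v\|^2+\tfrac L2\|\hat X-X+v/L\|^2 .
$$
The first term is affine in $v$. So the quadratic part of the bound is $-\|v\|^2/(2\ell)=-\frac\ell2\|h\|^2$. The bound touches $F(X+h)$ at $h=0$, so its linear part on $V$ is $\langle g,h\rangle=0$. ∎

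**Proof of Proposition 6.** For each $X'\in\mathcal H$, let $\Pi(X')$ be the orthogonal projection onto a subspace as in Proposition 5(c). The admissible pairs $(X',\Pi)$ form a closed set with nonempty compact sections, so the choice can be made Borel.

*The gradient is nearly linear in the unstable directions.* Let $v$ lie in the range of $\Pi(X')$, with $\|v\|=r$, and let $h\in\mathcal H$. By (8),
$$
F(X')-\tfrac\ell2\|v\|^2\ge F(X'+v)\ge F(X'+h)+\langle\nabla F(X'+h),v-h\rangle-\tfrac\ell2\|v-h\|^2 .
$$
The terms in $\|v\|^2$ cancel. The upper bound in (8), based at $X'+h$, then gives $\langle\nabla F(X'+h)+\ell h,v\rangle\le L\|h\|^2$. Therefore
$$
\big\|\Pi(X')\big(\nabla F(X'+h)+\ell h\big)\big\|\le L\|h\|^2/r .
\tag{16}
$$

*A test field.* Let $\xi$ be a standard Gaussian in $\mathcal H$, and put $h=\sqrt{2T}\,\xi$. Define
$$
w(X)=-\mathbb E[\Pi(X-h)h],\qquad
S(X)=\mathbb E\|\Pi(X-h)\xi\|^2,\qquad
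\iota(X)=\mathbb E\operatorname{tr}\Pi(X-h).
$$
The field $w$ is smooth, bounded and Lipschitz, and $\|w\|^2\le2TS$. Writing $w$ as an integral over $X'=X-h$ and differentiating the Gaussian kernel gives $\operatorname{div}w=S-\iota$.

By (16) and $\mathbb E\|\xi\|^3\le3m^{3/2}$,
$$\langle\nabla F,w\rangle\ge2\ell TS-9L(Tm)^{3/2}/r .$$
Since $\ell\ge1$, it follows that
$$
\langle\nabla F,w\rangle-T\operatorname{div}w\ge\tfrac12\|w\|^2+T\iota-9L(Tm)^{3/2}/r .
\tag{17}
$$
Moreover, (8) gives $\mathbb EF(X-h)\ge F(X)-\ell Tm$ and $\mathbb E\|\nabla F(X-h)\|^2\le2\|\nabla F(X)\|^2+4L^2Tm$. So Proposition 5(c) implies
$$
\iota/N\ge F-2\|\nabla F\|^2-s-3d/k-5L^2Tm .
\tag{18}
$$

*Passing to parameters.* Let $\mathcal A^+=\mathcal A^*(\mathcal A\mathcal A^*)^{-1}$ and $\tilde w(\theta)=\mathcal A_\theta^+w(X(\theta))$. Then $|\tilde w|\le\|w\|/a$ and $\nabla U\cdot\tilde w=\langle\nabla F,w\rangle$. The identity
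$$
d\mathcal A^+=-\mathcal A^+(d\mathcal A)\mathcal A^++(\mathrm{Id}-\mathcal A^+\mathcal A)(d\mathcal A)^*(\mathcal A\mathcal A^*)^{-1}
$$
shows that $\theta\mapsto\mathcal A^+_\theta$ is $2B/a^2$-Lipschitz. Also, $\operatorname{tr}(\mathcal A^+Dw\,\mathcal A)=\operatorname{div}w$. Hence, almost everywhere,
$$
T|\operatorname{div}\tilde w-\operatorname{div}w|\le\frac{2pBT}{a^2}\|w\|\le\frac14\|w\|^2+\frac{4p^2B^2T^2}{a^4}.
$$
Combining this with (17) and (18) gives
$$
\nabla U\cdot\tilde w-T\operatorname{div}\tilde w-\frac{a^2}4|\tilde w|^2\ge NT\Big(U-2\|g\|^2-s-\frac{3d}k-R_T\Big).
$$
Integrate against $\nu$. Integration by parts is valid, because $\tilde w$ is bounded and Lipschitz and $\nu\in W^{1,1}$. The left side becomes
$$
\mathbb E_\nu\Big[(\nabla U+T\nabla\log\nu)\cdot\tilde w-\frac{a^2}4|\tilde w|^2\Big]\le\frac{I(\nu)}{a^2}.
$$
Dividing by $NT$ completes the proof. ∎

## C Proofs for Section 3

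We use the standard entropy identity for diffusions with square-integrable drift (Föllmer, 1986; see also Bogachev et al., 2015, Section 7.4, and Ambrosio et al., 2008, Chapter 10). Let $Z_t$ be a Brownian motion, and suppose that
$$d\vartheta_t=-(\nabla U(\vartheta_t)+e_t)\,dt+\sqrt{2T}\,dZ_t,\qquad0\le t\le\tau,\tag{19}$$
with Gaussian initial law and an adapted drift in $L^2(dt\times d\mathbb P)$. Then the law $\nu_t$ of $\vartheta_t$ has finite Fisher information for almost every $t$. The free energy $\mathcal F_t=\mathbb E_{\nu_t}[U+T\log\nu_t]$ is absolutely continuous, with derivative
$$-I(\nu_t)-\mathbb E\big[e_t\cdot(\nabla U+T\nabla\log\nu_t)(\vartheta_t)\big].$$
By Young's inequality,
$$\int_0^\tau I(\nu_t)\,dt\le2(\mathcal F_0-\mathcal F_\tau)+\mathbb E\int_0^\tau|e_t|^2\,dt .\tag{20}$$

**Proof of Theorem 2.** Below, "poly" denotes a quantity bounded by a fixed polynomial in the parameters listed in the theorem. Such quantities do not depend on $T$, $\eta$ or $\delta$, all of which we take to be at most $1$.

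*Parameters.* Put $s=\varepsilon/69$, and take $\chi$ from Proposition 4. For the standard penalty, $\chi\Lambda/N=Cd(\lambda+1/k)$. So in both cases, a large enough constant in the hypotheses ensures that
$$3d/k\le s,\qquad128\kappa^4\chi\Lambda/N\le s .\tag{21}$$
In particular, $\chi\le1/(16\kappa^2)$. Define
$$
U_*=L\,W_2^2(\mu_{X(\bar\theta)},\mu_0)+2,\qquad
H=\frac{4\kappa^2\Lambda U_*}{Ns^2},\qquad
\tau=\frac{U_*}{a^2NTs}.
$$
Choose $T$ inverse-polynomially small, so that
$$R_T\le s,\qquad64\kappa^2\Lambda T\le s,\qquad LA^2pT\le1,\qquad(pB/a)^2T\le A^2\Lambda .$$
The entropy step below adds one more condition of this kind. We then choose $\delta$ and $\eta$, with $K=\tau/\eta$ an integer. By (9) and Proposition 5(a), $\mathbb EU(\theta_0)\le U_*-1$.

*Interpolation.* Interpolate (3) by freezing the drift on each interval $[l\eta,(l+1)\eta]$ and using Brownian increments for the noise. Let $\sigma$ be the first time $l\eta<\tau$ at which $U(\theta_l)>H$, and let $\sigma=\tau$ if there is no such time. After $\sigma$, continue with the exact drift $-\nabla U$, which is locally Lipschitz and has linear growth. The resulting process has the form (19), with $e_t=0$ for $t\ge\sigma$.

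Write $g_t=g(\vartheta_t)$, and let $\overline{\mathbb E}$ denote expectation averaged over $t\in[0,\tau]$. For $t<\sigma$ in the $l$th interval, put $\Delta_t=\vartheta_t-\theta_l$. For $t\ge\sigma$, put $\Delta_t=0$.

Before $\sigma$, (9) gives $\|g(\theta_l)\|^2\le2LH$. Proposition 4 therefore gives $\overline{\mathbb E}|\Delta_t|^2\le\eta\cdot\mathrm{poly}$. Before $\sigma$ we also have
$$
|e_t|\le A\|b_l-g(\theta_l)\|+\big(A^2L+B\sqrt{2LH}\big)|\Delta_t|,\qquad
\|g(\theta_l)\|\le\|g_t\|+LA|\Delta_t| .
$$
Applying Proposition 4 again, we find that for all $t$,
$$|e_t|^2\le4A^2\chi\|g_t\|^2+q_t,\qquad q_t\ge0,\qquad\overline{\mathbb E}q_t\le(\delta+\eta)\cdot\mathrm{poly}.\tag{22}$$
Choose $\delta$ and $\eta$ inverse-polynomially small, so that $\overline{\mathbb E}q_t\le a^2NTs$ and $LA^2\,\overline{\mathbb E}|\Delta_t|^2\le s$.

*Energy.* Proposition 5(b), (G1) and (G2) give $\operatorname{tr}\nabla^2U\le A^2\Lambda+pB\|g\|$ almost everywhere. This upper bound is continuous. We may therefore apply Itô's formula to mollifications of $U$ and pass to the limit. The drift of $U(\vartheta_t)$ is then at most
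$$
-\tfrac12|\nabla U|^2+\tfrac12|e_t|^2+TA^2\Lambda+TpB\|g_t\|
\ \le\ -\frac{a^2}8\|g_t\|^2+\frac{q_t}2+2TA^2\Lambda .
$$
Here we used (G3), (22), and the bound $TpB\|g_t\|\le\frac{a^2}4\|g_t\|^2+(TpB/a)^2$.

Note that $U_*/\tau=a^2NTs\le TA^2\Lambda$. So for both $\sigma'=\sigma$ and $\sigma'=\tau$,
$$
\mathbb EU(\vartheta_{\sigma'})+\frac{a^2}8\,\mathbb E\int_0^{\sigma'}\|g_t\|^2\,dt\le4\tau TA^2\Lambda=sH .
$$
Markov's inequality, (21) and (22) now yield
$$
\mathbb P(\sigma<\tau)\le s,\qquad
\overline{\mathbb E}\|g_t\|^2\le32\kappa^2\Lambda T\le\frac s2,\qquad
\overline{\mathbb E}|e_t|^2\le2a^2NTs .
\tag{23}
$$

*Entropy.* By (19) and (23),
$$
\mathbb E|\vartheta_\tau-\bar\theta|^2\le3\big(pT+\tau^2\,\overline{\mathbb E}|\nabla U+e_t|^2+2pT\tau\big)\le\mathrm{poly}/T .
$$
Gaussians maximize entropy for a given second moment, and $U\ge0$. Hence
$$\mathcal F_0-\mathcal F_\tau\le U_*-1+Tp\log(\mathrm{poly}/T).$$
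This is at most $U_*$ when $T$ is inverse-polynomially small. Then (20) and (23) give
$$\frac1\tau\int_0^\tau I(\nu_t)\,dt\le4a^2NTs .$$

*Conclusion.* Apply Proposition 6 to $\nu_t$ and average over time. Together with (21) and (23), this gives $\overline{\mathbb E}U(\vartheta_t)\le8s$.

Before $\sigma$, (9) gives $U(\theta_l)\le2U(\vartheta_t)+LA^2|\Delta_t|^2$. By Proposition 5(a),
$$
\frac1K\sum_{l<K}\mathbb E\min\{1,W_2^2(\mu_{X(\theta_l)},\mu_0)\}
\le\mathbb P(\sigma<\tau)+4(16s+s)\le69s=\varepsilon .
$$
This completes the proof. ∎
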